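# Ranking Agents with Heterogeneous Stochastic Interactions in a Multi-armed Bandit Problem Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who play a common multi-armed bandit with an upper confidence bound rule, each observing its neighbors with its own probability, called its sociability. We ask whether the network and the sociabilities let us predict the long-run ranking of the agents by regret. On undirected graphs no local measure does so, and the measure proposed by Madhushani and Leonard eventually misranks their own example. When observation can be one-way, no computable measure does so. We construct one finite graph on which, for every bandit instance and with probability one, the unmodified agents carry out a universal computation. Its input is the sociability $p$ of a single agent. For $p=1/\nu$, one of two marked agents has bounded regret and the other does as badly as an isolated agent. Which is which depends on whether Turing machine $\nu$ halts. We also characterize the sets of values of $p$ on which an agent can be made to have bounded regret.

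## I. Introduction

A forager in a group can learn about a patch by visiting it or by watching a neighbor who does. Visiting is costly and watching is nearly free, so the cost of exploration falls unevenly on the group. A basic question is who ends up paying it.

The multi-armed bandit is the standard model for this question. For one agent, logarithmic regret is unavoidable [1] and is attained by Upper Confidence Bound (UCB) rules [2]. Their regret divided by $\log T$ converges almost surely to an explicit constant [3]. For UCB agents who pool the rewards of their neighbors, upper bounds on group and individual regret are given in [4], [5]. The paper [6] treats failing links, and [7] shows that an observer of a self-reliant learner can achieve bounded regret.

A further goal has been a network measure that ranks the agents. The paper [8] develops one for consensus-based rules. Madhushani and Leonard [9] let each agent observe its neighbors with its own probability, and propose a measure built from the sociabilities of an agent and its neighbors. These measures are supported by upper bounds and simulations, which do not determine the true long-run ranking.

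In this paper we show that, in the model of [9], no local measure gives that ranking. Our main result is that no algorithm gives it once the graph may be directed. This holds on one fixed graph, even when the ranking is deterministic, is the same for all reward distributions, and separates bounded from logarithmic regret.

The closest earlier work is that of Gamarnik and Katz [10], who simulate a counter machine by a Skorokhod reflection problem. Our reduced dynamics are of this type, and the idea of running a counter machine in such dynamics is theirs. Andrade, Frongillo and Piliouras [11] show that replicator learning in games is Turing complete. Both constructions are noiseless and start from a prepared state. Undecidability has also been proved for stationarity of certain Hawkes processes [12]. In our problem we choose neither the learning rule, nor the rewards, nor the initial state. The computation has to start by itself, and we drive it with the randomness of the observations.

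Section II defines the problem. Section III reduces the dynamics to a system of running maxima and states the results on ranking. Section IV builds the components of the network, and Section V concludes. The two theorems are proved in the Appendix.

## II. Multi-agent Multi-armed Bandit Problem

There are $K$ agents and $N\ge2$ options. The reward $X_i$ of option $i$ has mean $\mu_i$ and is sub-Gaussian with variance proxy $(\sigma_i')^2>0$. The best option $i^*$ is unique, and $\Delta_i=\mu_{i^*}-\mu_i$. If agent $k$ chooses $i$ at time $t$, it receives $X_i^{k,t}$, which has the law of $X_i$. The arrays $(X_i^{k,t})_{i,k}$ are i.i.d. over $t$. Any dependence within a round is allowed, including the common rewards of [9] and independent rewards.

A *network* specifies, for each agent $k$, a set $\mathcal V_k$ of neighbors and a sociability $p_k\in[0,1]$. In each round, agent $k$ sees its own choice and reward, and sees those of each $j\in\mathcal V_k$ with probability $p_k$. The observation indicators are i.i.d. over rounds, independent across observers, and independent of the rewards. The graph is undirected, as in [9], if $j\in\mathcal V_k$ implies $k\in\mathcal V_j$.

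Let $n_i^k(t)$ count the samples of option $i$ that agent $k$ has taken by time $t$. Let $N_i^k(t)$ count those it has seen, and let $\hat\mu_i^k(t)$ be their average. Its regret is $R^k(T)=\sum_i\Delta_in_i^k(T)$.

**Definition 1** (sampling rule of [9]). Each agent first tries every option once. After that, agent $k$ chooses at time $t+1$ the lowest-numbered option that maximizes $Q_i^k(t)=\hat\mu_i^k(t)+C_i^k(t)$, where
$$C_i^k(t)=\sigma_i\sqrt{\frac{2(\xi+1)\,(N_i^k(t)+f_k(t))}{N_i^k(t)}\,\frac{\log t}{N_i^k(t)}},\qquad \sigma_i=\sqrt K\sigma_i',\quad \xi>1 .$$

We assume $0\le f_k(t)=O(\log\log t)$. This covers the usual UCB rule, $f_k=0$, and both choices used in [9]. An *instance* consists of the reward laws and the parameters $\xi,f_k$.

## III. Performance Analysis

### A. Regret Analysis

Fix a suboptimal option $i$ and put
$$\Lambda(t)=\frac{2(\xi+1)\sigma_i^2}{\Delta_i^2}\log t,\qquad x_k(t)=\frac{n_i^k(t)}{\Lambda(t)} .$$
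Theorem 1 below implies that an agent without neighbors has $x_k\to1$. Its regret is therefore asymptotic to
$$R^\circ(T)=\sum_{i\ne i^*}2(\xi+1)\sigma_i^2\Delta_i^{-1}\log T.$$

Sample counts can fluctuate on the scale $\sqrt\Lambda$. A change of variables removes these fluctuations from the dynamics. Define the *evidence* in a sample $X$ of option $i$ as
$$\chi=1-2(X-\mu_i)/\Delta_i ,$$
which has mean one. Let $y_k(t)$ be the total evidence in the samples taken by agent $k$. Let $y_{kj}(t)$ be the total evidence in those samples of agent $j$ that $k$ has seen, and set $\Theta_k=y_k+\sum_{j\in\mathcal V_k}y_{kj}$.

Choices depend only on the past. Hence the successive samples of an agent, with their observation indicators, form an initial segment of an i.i.d. sequence. So do the samples that a given observer sees, and those it misses. For a random walk $\Sigma_n$ with i.i.d. sub-Gaussian steps of mean $\theta$, the Chernoff bound and the Borel–Cantelli lemma give, almost surely,
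$$\Sigma_n=\theta n+O(\sqrt{n\log n}),\quad \Sigma_n-\Sigma_{n-1}=O(\log n),\quad \max_{m\le n}\Sigma_m-\Sigma_n=O(\log n)\ \text{ if }\theta>0. \tag{1}$$

We use the following terms throughout.

- An error is *negligible* if it is $O((\log\log t)^\kappa)$ for some constant $\kappa$. Implied constants may be random. When two times are compared, $t$ is the later one.
- The symbols $\approx$ and $\lesssim$ denote equality and inequality up to negligible error.
- The running maximum of $g$ is $g^*(t)=\max(0,\max_{s\le t}g(s))$. We call $g$ *rising* if $g^*\approx g$. Sums of rising functions are rising.
- A *cell* $\mathcal C$ is a single agent, or a pair of agents of sociability one who observe each other. Its *value* is $y_{\mathcal C}=\sum_{k\in\mathcal C}y_k$.
- The *target* of a member $k\in\mathcal C$ is $g_k=\Lambda-\sum_{j\in\mathcal V_k\setminus\mathcal C}y_{kj}$.

**Theorem 1.** For every network and instance, the following hold almost surely.

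(a) $n_i^k=O(\Lambda)$, and $y_k$, $y_{kj}$ and $y_j-y_{kj}$ are rising.

(b) $\Theta_k\gtrsim\Lambda$. Moreover $\Theta_k(t)\approx\Lambda(t)$ along the times $t$ for which $k$ chooses $i$ at $t+1$.

(c) Every cell satisfies
$$y_{\mathcal C}\approx\Big(\max_{k\in\mathcal C}g_k\Big)^*. \tag{2}$$

In addition, $\sup_{t\ge2}x_k(t)$ is integrable, so almost sure limits of $x_k$ also hold in expectation.

*Proof of Theorem 1:* See Appendix.

### B. Local Performance Measures

By (1), $y_k=n_i^k+o(\Lambda)$ and $y_{kj}=p_kn_i^j+o(\Lambda)$. Write $\underline x_k$ and $\overline x_k$ for the lower and upper limits of $x_k$. Then (2) gives
$$\Big(1-p_k\sum_{j\in\mathcal V_k}\overline x_j\Big)^+\le\underline x_k\le\overline x_k\le\Big(1-p_k\sum_{j\in\mathcal V_k}\underline x_j\Big)^+. \tag{3}$$
The outer expressions are the best responses of the network public goods game in [13].

**Corollary 1.** On each of the following undirected cycles, almost surely $x_k\to1$ for odd $k$ and $x_k\to0$ for even $k$.

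(a) The six-cycle of [9], with sociabilities $(0.5,\,0.85,\,0.05,\,0.5,\,1,\,0.9)$.

(b) Any even cycle with $p_1=0.45$ and $p_k=0.5$ for $k\ne1$.

*Proof of Corollary 1:* Put $b_k=1-\underline x_k$ for odd $k$ and $b_k=\overline x_k$ for even $k$. By (3), $b_k\in[0,1]$ and
$$b_k\le p_k(b_{k-1}+b_{k+1})\quad(k\text{ odd}),\qquad b_k\le\big(1-2p_k+p_k(b_{k-1}+b_{k+1})\big)^+\quad(k\text{ even}).$$
We show that $b=0$.

In (a), $b_3\le0.1$, so $b_2\le(0.85b_1-0.615)^+\le0.235$. Hence $b_1\le0.62$, which forces $b_2=0$. Now $b_4\le0.025b_4+0.5b_5$ and $b_6\le0.45b_6+0.1b_5$. Thus $b_5\le b_4+b_6\le0.71b_5$, and all the $b_k$ vanish.

In (b), if $\max_k b_k$ is attained at some $k\ne1$, it is also attained at both neighbors of $k$. It is therefore attained at agent 1, where it satisfies $b_1\le0.9b_1$. ∎

The measure in [9] ranks agent 5 of the six-cycle second, ahead of agents 6 and 4. In the long run agent 5 has the regret of an isolated agent, while agents 4 and 6 have regret $o(\log T)$. This does not conflict with the simulations in [9], which stop at $T=500$.

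Part (b) rules out every local replacement for that measure. Two adjacent agents far from agent 1 have identical surroundings to any prescribed radius, yet the ratio of their regrets tends to zero.

### C. Computable Performance Measures

We now allow directed graphs and state the main result.

**Theorem 2.** Let $\beta:\mathbb N^2\to\{0,1\}$ be primitive recursive. One can construct a finite directed graph with marked agents 1, 2 and 3 that has the following property. Give agent 3 any sociability $p\in[0,1]$, give eight specified agents sociability $1/4$, and give all others sociability one.

Then for every instance and every suboptimal option $i$, almost surely $x_1+x_2\to1$. Moreover, for all large $n$ there are integers $a_n\ge0$ with $|a_n-np|\le1$ and times $T_n\uparrow\infty$ such that the bits $\beta_n=\beta(n,a_n)$ satisfy:

(a) $x_1(T_n)-\beta_n\to0$.

(b) If $\beta_n=0$ for all large $n$, agent 1 samples $i$ only finitely often. If $\beta_n=1$ for all large $n$, agent 2 samples $i$ only finitely often.

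*Proof of Theorem 2:* See Appendix.

The network thus measures $p$ with increasing accuracy, applies $\beta$, and assigns the exploration according to the answer.

**Corollary 2.** There is one fixed graph as in Theorem 2 such that the following holds for $p=1/\nu$, $\nu=1,2,\dots$, and every instance. If Turing machine $\nu$ does not halt on the empty tape, then
$$\sup_TR^1(T)<\infty\ \text{ a.s.},\qquad \frac{\mathbb E R^1(T)}{R^\circ(T)}\to0,\qquad \frac{\mathbb E R^2(T)}{R^\circ(T)}\to1 .$$
If it halts, the same holds with agents 1 and 2 exchanged. Hence no algorithm decides from the sociabilities which agent has the smaller expected regret for all large $T$.

*Proof of Corollary 2:* Let $\beta(n,a)=1$ exactly when $a>0$ and the machine numbered by the integer nearest to $n/a$ halts within $n$ steps. Since $n/a_n\to\nu$, the bit $\beta_n$ is eventually 1 if machine $\nu$ halts and eventually 0 otherwise. Apply Theorem 2 to each suboptimal option, and use Theorem 1 to take expectations. ∎

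We can also say exactly how complicated the dependence on one sociability can be. A set $\mathcal A\subseteq[0,1]$ is an *effective $F_\sigma$ set* if $\mathcal A=[0,1]\setminus\bigcap_{\nu\ge1}O_\nu$, where each $O_\nu$ is a union of open rational intervals and one algorithm lists these intervals with their indices $\nu$. Examples include the rational numbers, the algebraic numbers and the Cantor set.

**Corollary 3.** For $\mathcal A\subseteq[0,1]$ the following are equivalent.

(i) $\mathcal A$ is an effective $F_\sigma$ set.

(ii) There is a network with $p_3=p$ and fixed rational sociabilities elsewhere such that, in every instance, the regret of agent 1 is almost surely bounded for $p\in\mathcal A$ and almost surely unbounded for $p\notin\mathcal A$.

*Proof of Corollary 3:* Assume (i). For an interval $J$, let $E(n,J)$ be the largest $\nu\in\{0,\dots,n\}$ such that each of $O_1,\dots,O_\nu$ has an interval containing $J$ that is listed within $n$ steps. Put $J_r(n,a)=[\frac{a-r}n,\frac{a+r}n]$, and let $\beta(n,a)=1$ exactly when
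$$E(n,J_1(n,a))>E(n-1,J_5(n,a)).$$
If $p\in\mathcal A$, let $\nu$ be the first index with $p\notin O_\nu$. At $a=a_n$ both sides eventually equal $\nu-1$, so Theorem 2(b) applies.

If $p\notin\mathcal A$, then $E_n=E(n,J_1(n,a_n))\to\infty$. Since $J_1(n-1,a_{n-1})\subseteq J_5(n,a_n)$, we have $\beta_n=1$ whenever $E_n>E_{n-1}$. Theorem 2(a) then gives $\overline x_1=1$.

Now assume (ii). Take two options with independent Gaussian rewards, rational parameters and $f_k=0$. Then $p\in\mathcal A$ exactly when some $\nu$ satisfies $\mathbb P_p(n_i^1(T)\le\nu)\ge1/2$ for all $T$. This probability is a polynomial in $p$. Its coefficients are rational combinations of Gaussian measures of explicit polyhedra, so they are computable uniformly in $\nu$ and $T$. The sets $O_\nu=\bigcup_T\{p:\mathbb P_p(n_i^1(T)\le\nu)<1/2\}$ therefore give (i). ∎

For example, there is a network in which agent 1 has bounded regret if and only if the sociability of agent 3 is rational. Testing rationality by eventually correct guesses goes back to Cover [14].

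## IV. Network Construction

We obtain a clock from the noise of stochastic observation, and then build arithmetic and memory. Two-phase storage and the use of added noise to resolve close comparisons are standard devices of circuit design.

Agents have sociability one unless stated otherwise. Observing a cell means observing all its members, and we name cells by their values. A cell can be counted twice by adding a duplicate with the same outside neighbors, which by (2) has the same value up to negligible error. A function is *steady* on a time interval if its oscillation there is negligible.

### A. Sources of Noise

Each target is $\Lambda$ minus a rising function, so up to negligible error it increases no faster than $\Lambda$. By (2), $\Lambda-y$ is therefore rising for every cell value $y$. An agent who observes only that cell has value $\approx\Lambda-y$. By observing this agent along with other cells, we can realize any target of the form
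$$y-(\text{a sum of cell values}). \tag{4}$$

A *splitter* on an agent $k$ is a pair of agents of sociability $1/4$, each observing only $k$. Let $o,o'$ be the evidence they have seen from $k$. The function $\Lambda-o=(\Lambda-y_k)+(y_k-o)$ is rising, so the first of them has value $\approx\Lambda-o$. An agent who observes only that one has value $\approx o$. Using (4), we obtain single agents with values approximately
$$o,\qquad o',\qquad (o-o')^*,\qquad (o'-o)^* .$$
All four are steady wherever $y_k$ is, because $o$, $o'$, $y_k-o$ and $y_k-o'$ are rising.

As a function of $n=n_i^k$, the difference $o-o'$ is a random walk with steps $(I-I')\chi$, where $I,I'$ are the two observation indicators. These steps are centered, nondegenerate and sub-Gaussian. By the Komlós–Major–Tusnády theorem [15], such a walk equals $W(n)+O(\log n)$ almost surely, where $W$ is a Brownian motion of the same variance. We may take $W$ to be a function of the walk and an independent auxiliary variable.

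Almost surely $W^*(u)=u^{1/2+o(1)}$, by the reflection principle and the Borel–Cantelli lemma along $u=2^r$. Hence, if $y_k$ grows at least as a positive power of $\Lambda$,
$$(o-o')^*=y_k^{1/2+o(1)}. \tag{5}$$

We now place three splitters.

1. The first is on an agent without neighbors. Write $\ell,\ell'$ for its $o,o'$, and put $w_j=(-1)^j(\ell-\ell')$. It provides agents $H_0\approx w_0^*$ and $H_1\approx w_1^*$. We read the index of $H_j$ modulo 2.
2. The second is on $H_1$. It provides an agent $B=H_1^{1/2+o(1)}$.
3. The third is on $B$. It provides an agent $S=B^{1/2+o(1)}$.

For $b\in\{2,3\}$, the function $\Lambda-b\ell$ is, up to negligible error, a walk with steps $(1-bI)\chi$ of mean $1-b/4>0$. It is thus rising, and (4) is also available with $y=2\ell$ and $y=3\ell$.

### B. Clock

The walk $\ell-\ell'$ alternates between setting new maxima and setting new minima. These alternations will be the ticks of the clock.

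**Lemma 1.** Almost surely there are times $s_j<t_j<s_{j+1}$, determined by the first splitter, the agent it observes and its Brownian motion, such that for all large $j$:

(C1) $\Lambda=e^{2j+o(j)}$ and $H_0,H_1=e^{j+o(j)}$, uniformly on $[s_j,s_{j+1}]$.

(C2) $\ell(t_j)-\ell(s_j)\ge e^{1.5j}$.

(C3) $w_j^*-w_j\ge e^{0.9j}$ on $[s_{j-1},t_j]$.

(C4) $w_j^*(s_{j+1})-w_j^*(t_j)\ge e^{0.9j}$.

*Proof of Lemma 1:* Put $W_j=(-1)^jW$ and $G_j=W_j^*-W_j$. The range of $W$ is $D=G_0+G_1$. Let $\tau_0$ be the first zero of $G_0$ after time 1, let $\tau_j$ be the first zero of $G_j$ after $\tau_{j-1}$, and put $D_j=D(\tau_j)$.

On $[\tau_{j-1},\tau_j]$, the process $G_j$ is a Brownian motion started at $D_{j-1}$ and stopped at zero, and its maximum is $D_j$. By gambler's ruin, given the past at $\tau_{j-1}$, the event $D_j\ge\theta D_{j-1}$ has probability $1/\theta$ for $\theta\ge1$. The increments of $\log D_j$ are therefore i.i.d. exponential with mean one. Hence $D_j=e^{j+o(j)}$ and $\tau_j=e^{2j+o(j)}$.

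For $j\ge3$ put $\delta_j=D_{j-1}/j^2$. Let $\alpha_j$ and $\alpha_j'$ be the first times after $\tau_{j-1}$ at which $G_j$ equals $2\delta_j$ and $\delta_j$. Given the past at $\tau_{j-1}$, we have the following bounds.

- The event $D_j-D_{j-1}<\delta_j$ has probability at most $j^{-2}$.
- The event that $G_j$ reaches $D_{j-1}/2$ during $[\alpha_j,\tau_j]$ has probability $4j^{-2}$.
- The event $\alpha_j'-\alpha_j\le e^{1.6j}$ has probability $O(e^{1.6j}/\delta_j^2)$, by Doob's inequality.

By the conditional Borel–Cantelli lemma, only finitely many of these events occur.

For large $j$ we then have $G_j\ge D_{j-2}/2$ on $[\alpha_{j-1},\tau_{j-1}]$, and $G_j\ge\delta_j$ on $[\tau_{j-1},\alpha_j']$. Also, $W_j^*$ grows by $D_{j+1}-D_j\ge\delta_{j+1}$ on $[\tau_j,\tau_{j+1}]$. None of that growth occurs after $\alpha_{j+1}$, where $G_j\ge D_j/2$.

Let $s_j$ and $t_j$ be the rounds in which the agent without neighbors takes its samples numbered $\lceil\alpha_j\rceil$ and $\lceil\alpha_j'\rceil$. The coupling and rounding errors are $O(j)$, which gives (C1), (C3) and (C4). Finally, (1) gives $\ell(t_j)-\ell(s_j)\ge e^{1.6j}/4-e^{j+o(j)}$, which is (C2). ∎

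We call $[s_j,s_{j+1}]$ *phase $j$*. In this phase negligible errors are $O(j^\kappa)$, and by (5),
$$B=e^{j/2+o(j)},\qquad S=e^{j/4+o(j)}. \tag{6}$$
By (C3), $H_1$ is steady in even phases, and therefore so are $B$ and $S$.

### C. Arithmetic

A function is *small* if its absolute value is at most $\Lambda^{1/2+o(1)}$. A cell *carries* $g$ if its value is $\ell+g$. The offset $\ell$ lets an increasing count represent a quantity that moves in both directions.

An *expression* $\Phi$ is a function of finitely many cell values, its inputs. It is formed by negation, addition, maximum and the sign operation $h\mapsto B\operatorname{sign}(h)$. We write $[u]_B=\max(-B,\min(u,B))$.

**Lemma 2.** For every expression $\Phi$ one can add finitely many agents, including a cell that carries a function $z$ with the following properties.

(a) $|z|\lesssim B$, whatever the inputs do.

(b) Suppose the inputs are small, $j$ is large, and the inputs are steady in phase $j$. Suppose also that one of the following holds:

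- $j$ is even, and every argument of a sign operation has absolute value at least $e^{j/20}$ at time $s_j$;
- $\Phi$ has no sign operation, and $|\Phi|\lesssim B$.

Then $z\approx[\Phi(s_j)]_{B(s_j)}$ on $[t_j,s_{j+1}]$.

*Proof of Lemma 2:* Let $v$ be an input, and let $g,h$ be carried by cells. By (4) we can build the following cells, each with value $\approx(\ell+\phi)^*$.

| Targets | $\phi$ |
|---|---|
| $\ell-v$ | $-v$ |
| $2\ell-(\ell+g)$ | $-g$ |
| $3\ell-(\ell+g)-(\ell+h)$ | $-g-h$ |
| $2\ell-(\ell+g)$ and $2\ell-(\ell+h)$ | $\max(-g,-h)$ |

Since $\ell$ is rising, the function $\psi$ carried by such a cell satisfies $\phi\lesssim\psi\lesssim\phi^*$. Thus $\psi$ is small if $\phi$ is.

Suppose $\phi$ is small and is steady on $[s,s_{j+1}]$, for some $s$ in phase $j$. Before time $s$ we have $\ell+\phi\le\ell(s)+e^{j+o(j)}$. Therefore $\psi(t)\approx\phi(t)$ at all times $t$ of the phase with
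$$\ell(t)-\ell(s)\ge e^{1.3j}. \tag{7}$$

For the sign operation on a small carried function $h$, use two cells with
$$y\approx\big(\max(2\ell-h-y',\ \ell-B)\big)^*,\qquad y'\approx\big(\max(2\ell-y,\ \ell-B)\big)^* .$$
The first target is realized as $3\ell-(\ell+h)-y'$. Both values are $\gtrsim\ell-B$. It follows that $y'\lesssim\ell+B$ and $y\lesssim\ell+B+|h|^*$, so both cells carry small functions. Suppose $B$ and $h$ are steady on $[s,s_{j+1}]$, with $|h|\ge e^{j/20}/2$, and let $t$ satisfy (7).

If $h>0$, use $y'\gtrsim2\ell-y$. For $u\in[s,t]$ it gives
$$(2\ell-h-y')(u)\lesssim y(u)-h(u)\lesssim y(t)-h(u).$$
This falls short of $y(t)$ by a non-negligible amount, so it cannot attain the running maximum that defines $y(t)$. By (7), neither can any target before time $s$. Thus $y(t)\approx\ell(t)-B(t)$, and consequently $y'(t)\approx\ell(t)+B(t)$.

If $h<0$, then $y\gtrsim2\ell-h-y'$ gives $2\ell-y\lesssim y'-|h|$. The same argument applied to $y'$ gives $y'(t)\approx\ell(t)-B(t)$. In both cases $y'$ carries approximately $B\operatorname{sign}(h)$.

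Compose these cells according to $\Phi$, and let the last one carry $g$. Append two further cells,
$$Y\approx\big(\max(\ell-g,\ \ell-B)\big)^*,\qquad \ell+z\approx\big(\max(2\ell-Y,\ \ell-B)\big)^* .$$
We always have $Y\gtrsim\ell-B$, so $\ell-B\lesssim\ell+z\lesssim(\ell+B)^*\approx\ell+B$. This proves (a).

For (b), use (C2) and (1) to divide $[s_j,t_j]$ into one interval per layer of the circuit, with $\ell$ increasing by at least $e^{1.4j}$ on each. By induction, each layer carries its intended value from the end of its interval until $s_{j+1}$. For the last two cells, $\phi$ is $\max(-g,-B)$ and then $[g]_B$. These are steady under either hypothesis, because $B$ is steady under the first and the truncation has negligible effect under the second. ∎

### D. Memory

Let $z$ be the output of a circuit from Lemma 2. An *even register* with input $z$ is an agent with target $2\ell-\ell'-(\ell+z)=w_0-z$. An *odd register* has target $\ell'-(\ell+z)=w_1-z$. If a register has value $A$ and the parity of $j$, its *content* is $H_j-A$.

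**Lemma 3.** The content of a register has absolute value $\lesssim B$. For large $j$ of the register's parity:

(a) $H_j$ and $A$ are steady in phase $j+1$.

(b) Suppose $z\approx Z$ on $[t_j,s_{j+1}]$ for a number $Z$. Then the content is $\approx Z$ in phase $j+1$. During phase $j$ it stays between its value at $s_j$ and $Z$, up to negligible error.

*Proof of Lemma 3:* The first claim follows from $|w_j^*-(w_j-z)^*|\le|z|^*\lesssim B$. By (6), $B=o(e^{0.9j})$. So (C3) shows that neither $w_j^*$ nor $(w_j-z)^*$ changes on $[s_{j-1},t_j]$. Applied with $j+2$, this proves (a).

For $t\in[t_j,s_{j+1}]$, let $\omega$ be the maximum of $w_j$ on $[t_j,t]$. Then
$$H_j(t)\approx\max(H_j(s_j),\omega),\qquad A(t)\approx\max(A(s_j),\omega-Z).$$
The difference of these maxima lies between $H_j(s_j)-A(s_j)$ and $Z$. At $t=s_{j+1}$, (C4) shows that the second entry attains both maxima. ∎

## V. Conclusions

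We asked whether the observation structure predicts which UCB agents pay for exploration. On undirected graphs the answer can depend on arbitrarily distant agents. On directed graphs it cannot be computed, even when the graph is fixed and only one sociability varies.

These results concern the long run and the worst case. The construction relies on one-way links and on sociabilities exactly equal to one, and it performs only about $\frac14\log\log T$ steps by time $T$. It leaves room for measures that work over short horizons or on restricted classes of networks. We do not know whether the ranking is decidable for undirected graphs.

## Appendix

**Proof of Theorem 1.** Fix an agent $k$. For any option, let $M$ be the sum of the centered rewards it has seen. By (1), $M^2=O(n\log 2n)$, where $n$ is the number of these rewards.

If $N_{i^*}^k$ stays bounded, then $C_{i^*}^k\to\infty$. Otherwise $\hat\mu_{i^*}^k\to\mu_{i^*}$. In either case $\liminf Q_{i^*}^k\ge\mu_{i^*}$. So at large times a suboptimal option $i$ is chosen only if $N_i^k$ is below a random constant or $C_i^k\ge\Delta_i/3$. Both cases imply $N_i^k=O(\log t)$. Hence $n_i^k=O(\log t)$ for all agents and all suboptimal options. Together with (1), this proves (a). It also gives $N_{i^*}^k\ge t/2$ eventually, and so $Q_{i^*}^k=\mu_{i^*}+O(t^{-1/3})$.

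For large $t$ there is a time $s\in[t/2,t]$ such that $k$ chooses $i^*$ at $s+1$. At that time $C_i^k(s)\le Q_{i^*}^k(s)-\hat\mu_i^k(s)=O(1)$. Thus $n=N_i^k(t)$ is of exact order $\Lambda(t)$, and $Q_{i^*}^k-\hat\mu_i^k\to\Delta_i>0$. With $M$ now referring to option $i$, we have $\Theta_k=n-2M/\Delta_i$ and
$$\frac n{\Delta_i^2}\big(Q_{i^*}^k-\hat\mu_i^k\big)^2=n-\frac{2M}{\Delta_i}+\frac{M^2}{n\Delta_i^2}+o(1)\approx\Theta_k,\qquad \frac n{\Delta_i^2}\big(C_i^k\big)^2=\Lambda\Big(1+\frac{f_k}n\Big)\approx\Lambda .$$
So choosing $i$ requires $\Theta_k\lesssim\Lambda$, and choosing $i^*$ requires $\Theta_k\gtrsim\Lambda$. Since $\Theta_k$ is rising, the time $s$ above gives $\Theta_k(t)\gtrsim\Theta_k(s)\gtrsim\Lambda(s)\approx\Lambda(t)$. This proves (b).

For $k\in\mathcal C$ we have $\Theta_k-\Lambda=y_{\mathcal C}-g_k$. Put $g=\max_{k\in\mathcal C}g_k$. By (b), $y_{\mathcal C}\gtrsim g$, and because $y_{\mathcal C}$ is rising, $y_{\mathcal C}\gtrsim g^*$. Conversely, let $u+1\le t$ be the last time at which a member $k$ chose $i$. By (1) and (b),
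$$y_{\mathcal C}(t)=y_{\mathcal C}(u+1)\approx y_{\mathcal C}(u)\approx g_k(u)\le g^*(t).$$
This proves (c).

For integrability, split the centered rewards that $k$ sees from options $i$ and $i^*$ according to the agent who drew them. This gives at most $2K$ random walks. Except with probability $4Kt^{-\xi}$, each has absolute value at most $\sigma'\sqrt{2(\xi+1)r\log t}$ after every number $r\le t$ of steps, where $\sigma'$ belongs to its option. In that case the Cauchy–Schwarz inequality gives $|\hat\mu^k-\mu|\le C^k$ for both options. Choosing $i$ then requires $2C_i^k\ge\Delta_i$, which bounds $N_i^k$ by a deterministic multiple of $\log t$. Thus $n_i^k(T)$ is at most such a multiple of $\log T$ plus the number of exceptional times. That number has finite mean because $\xi>1$. ∎

**Proof of Theorem 2.** We start from the three splitters of Section IV-A.

*Step 1: storing a vector.* We store a finite vector, using one even and one odd register for each coordinate. The input of the odd register is the circuit whose expression is the content of the even register. The input of the even register is a circuit that computes the next value of the coordinate from the odd registers.

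The inputs of all circuits will be registers, $H_0$, $H_1$, and cells with values $\lesssim B$. They are small by Lemma 2(a).

Let $Z_m$ be the vector of odd contents at time $s_{2m}$, and let $Z_m'$ be the vector of even contents at time $s_{2m-1}$. Lemma 3 and the second case of Lemma 2(b) give
$$Z_m=Z_m'+O(m^\kappa). \tag{8}$$
If the first case of Lemma 2(b) applies in phase $2m$ to a coordinate with expression $\Phi$, then that coordinate of $Z_{m+1}$ is $[\Phi]_B+O(m^\kappa)$, evaluated at $s_{2m}$. Below, a subscript $m$ means evaluation at $s_{2m}$.

*Step 2: a growing unit of measurement.* The first coordinate is $U$, with expression $\max(2U,S)$. It has no sign operation, so for all large $m$,
$$U_{m+1}=\min\big(\max(2U_m,S_m),B_m\big)+O(m^\kappa),\qquad S_m=e^{m/2+o(m)},\quad B_m=e^{m+o(m)} .$$
We use $\sqrt e<2<e$. First, $U_{m+1}\ge S_m-O(m^\kappa)>0$. Next, $U_{m+1}\le2U_m+S_m+O(m^\kappa)$ gives $U_m=O(2^m)$, so the truncation at $B_m$ is eventually inactive. Then $|U_{m+1}-2U_m|\le S_m+O(m^\kappa)$, and $U_m/2^m$ converges to a limit $u$.

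Since $U_{m+1}\ge2U_m-O(m^\kappa)$, we have $u\ge2^{-m}(U_m-O(m^\kappa))$, which is positive for large $m$. Therefore
$$U_m\sim u2^m\ \text{ with }u>0,\qquad U_{m+1}=2U_m+O(m^\kappa). \tag{9}$$

Using (4), add an agent $V$ whose target is the content of the odd register of $U$. By (2), (9) and Lemma 3(b), $V\approx U_m$ throughout phase $2m$.

Place the fourth and last splitter on $V$, and write $d=o-o'$ for its difference. Let agent 3, of sociability $p$, observe only $V$. As in Section IV-A, an agent who observes only agent 3 has a value $P$ approximately equal to the evidence that agent 3 has seen from $V$. The values $o$, $o'$ and $P$ are steady in even phases, and (1) gives
$$d_m/U_m=O(2^{-m/3}),\qquad P_m/U_m=p+O(2^{-m/3}). \tag{10}$$

*Step 3: instructions.* Consider a program with finitely many control states and real counters. At each step it tests which counters exceed $1/2$. Depending on the outcomes and the control state, it moves to a new control state and replaces each counter $c$ by one of
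$$0,\quad c,\quad c',\quad c\pm1,\quad c+p,$$
where $c'$ is another counter. Encode the control states by sign vectors $q$, so that every sign vector represents some state.

The remaining coordinates of $Z$ are numbers $\tilde q_l$ and $\tilde c$, intended to equal $Uq_l$ and $Uc$. Let $h$ range over the linear forms $\tilde q_l$ and $2\tilde c-U$. A pattern $\rho=(\rho_h)$ of signs specifies a control state and all test outcomes. It thus specifies the next value $F_\rho$ of each coordinate. This is $\pm2U$ for $\tilde q_l$, and one of $0$, $2\tilde c$, $2\tilde c'$, $2\tilde c\pm2U$, $2\tilde c+2P$ for $\tilde c$. Give the coordinate the expression
$$\Phi=\max_\rho\Big([F_\rho]_B-\sum_h\big|B\operatorname{sign}(h+d)-\rho_hB\big|\Big). \tag{11}$$
If no $h+d$ vanishes, each incorrect pattern is penalized by at least $2B$. Then $\Phi=[F_\rho]_B$ for the pattern $\rho_h=\operatorname{sign}(h+d)$.

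*Step 4: comparisons are eventually never too close.* We claim that almost surely, for every $h$ and all large $m$,
$$|h(Z_m)+d_m|\ge2^{m/5}. \tag{12}$$
Condition on all rewards, on the auxiliary variable used for the clock, and on all observation indicators except those of the fourth splitter. Condition also on the set of rounds in which that splitter's two indicators $I,I'$ differ. In those rounds the values $I-I'$ remain independent fair signs.

Neither the clock, nor the circuits and registers for $U$, nor $V$ observes the fourth splitter, even indirectly. Hence the conditioning fixes the times $s_j$ and all samples taken by $V$. By (9) and the law of large numbers, the interval $(s_{2m-1},s_{2m}]$ contains at least a positive multiple of $2^m$ samples of $V$ with $I\ne I'$ and $\chi\ge1$. The signs $I-I'$ of these samples are independent of $Z_m'$, which is determined by time $s_{2m-1}$, and of the other terms of $d_m$.

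Erdős's Littlewood–Offord inequality [16] states that a sum of $r$ numbers of modulus at least one, with independent fair signs, lies in a given open interval of length two with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$. So the event $|h(Z_m')+d_m|\le2^{m/4}$ has conditional probability $O(2^{-m/4})$. The Borel–Cantelli lemma and (8) prove (12).

Since $2^{m/5}\ge e^{2m/20}$, Lemma 2(b) applies to (11) for all large $m$. It follows that $\max|\tilde c_{m+1}|\le2\max|\tilde c_m|+O(2^m)$, where the maxima are over counters. Thus $\tilde c_m=O(m2^m)=o(B_m)$, and truncation is eventually inactive.

Now divide by $U_m$ and use (9) and (10). From some step onward, the network executes the program on the counters $c=\tilde c/U$, subject to three qualifications.

- It starts from an arbitrary control state and arbitrary finite real counter values.
- Step $m$ perturbs each counter by $O(2^{-m/3})$. These perturbations are summable.
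- Tests use the threshold $1/2+o(1)$.

The control state is read correctly because $\tilde q_l/U=\pm1+o(1)$.

*Step 5: a program that recovers from any start.* The command "loop $c$: body" copies $c$ into a counter used nowhere else. While that counter tests above $1/2$, the command subtracts one from it and runs the body. Meyer and Ritchie [17] proved that every primitive recursive function is computed by a program made of such loops and the assignments $c\leftarrow0$, $c\leftarrow c'$ and $c\leftarrow c+1$, with its non-input counters initially zero.

Our program keeps an output bit in the sign $q_1$, with $+1$ meaning 1. It has a counter $g$ that is increased by one at every step. It repeats the following pass forever.

1. Set $n'\leftarrow0$. Loop $n$: $n'\leftarrow n'+1$. Then set $n\leftarrow n'$ and $n\leftarrow n+1$.
2. Set $b\leftarrow0$. Loop $n$: $b\leftarrow b+p$.
3. Set $a\leftarrow0$. Loop $b$: $a\leftarrow a+1$.
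4. Clear the work counters and compute $\beta$ on copies of $n$ and $a$ by a loop program. Test the result and set the output bit accordingly.
5. Loop $g$: do nothing.

Every loop terminates, even if entered in the middle with arbitrary real values. This follows by induction on the nesting depth, since its private counter is finite, loses one per iteration, and suffers only summable perturbations. So line 1 is reached infinitely often.

Consider a pass late enough that the sum of all remaining perturbations and every remaining threshold error are below $1/10$. Line 1 leaves $n$ within $1/10$ of a positive integer, whatever its earlier value. No instruction amplifies errors, so from then on every test on an integer-valued counter is correct. Successive passes therefore have consecutive values of $n$.

Line 2 leaves $b$ within $1/10$ of $np$. Line 3 produces an integer $a_n\ge0$ with $|a_n-np|\le1$, and line 4 outputs $\beta_n=\beta(n,a_n)$. Since $g=m+O(1)$ at step $m$, line 5 ensures that a bit output at step $m$ is held at least until step $2m-O(1)$.

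*Step 6: converting the output into regret.* Let $A$ be the odd register of $\tilde q_1$. Add agents 1 and 2, who observe each other. Agent 1 also observes $A$, and agent 2 also observes $H_1$. Both $A$ and $H_1$ are small, so (2) gives $y_1+y_2=\Lambda+o(\Lambda)$. Hence $x_1+x_2\to1$.

The difference $\Theta_2-\Theta_1=H_1-A$ is the content of the register. Suppose the output bit is 1 at steps $m$ and $m+1$, with $m$ large. By Lemma 3, the content is at least $U_m/2$ throughout $[s_{2m},s_{2m+2}]$. Since $\Theta_1\gtrsim\Lambda$, we have $\Theta_2\gtrsim\Lambda+U_m/2$ there. By Theorem 1(b), agent 2 takes no sample of $i$ in $(s_{2m},s_{2m+2}]$. In the same way, agent 1 takes none when the bit is 0 at both steps. This proves (b).

Finally, suppose $\beta_n$ is output at step $m$ and line 5 ends at step $m'\ge2m-O(1)$. Put $T_n=s_{2m'}$. The agent who did not sample during this wait has taken only $O(\Lambda(s_{2m}))$ samples of $i$ by time $T_n$. By (C1), this is $o(\Lambda(T_n))$. Together with $x_1+x_2\to1$, this proves (a). ∎
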